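# The Sampling Threshold of GOSS: How Many Instances a Boosted Tree Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based One-Side Sampling (GOSS) fits each boosted tree on the $an$ instances with the largest gradients and on $bn$ random others. Its authors asked how $a$ and $b$ should be chosen. We answer this question in the worst case for the logistic loss. Consider $n$ instances that are separable with a small margin $\gamma$ by $d$ candidate splits. For stumps with a minimum leaf weight, we prove that GOSS has a sharp threshold at $a^2b\gamma^2n=2\ln d$. Above it, GOSS reaches zero training error in polynomial time on every such dataset. Below it, there is a dataset on which GOSS stalls for $\exp(n^{\Omega(1)})$ iterations at every learning rate in $(0,1]$. The optimal choice is therefore $a=2b$, with asymptotically $3\,(n^2\ln d/(2\gamma^2))^{1/3}$ instances per tree. The exponent $2/3$ persists for leaf-wise trees of any fixed size. We also prove that a version of Minimal Variance Sampling needs only $\tilde O(\sqrt n)$ instances at constant margin. For stumps, no unbiased independent sampler improves this order, under a mild lower bound on its sampling probabilities.

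## 1 Introduction

Gradient boosting decision tree (GBDT) [2] spends most of its training time scanning instances to evaluate splits, so the major implementations can fit each tree on a subsample. Stochastic gradient boosting (SGB) [3] samples uniformly. GOSS, introduced with LightGBM by Ke et al. [1], and Minimal Variance Sampling (MVS) [4] favor instances with large gradients.

GOSS and MVS were both justified by how well they estimate the gain of a *fixed* split. This does not tell us whether training succeeds. The learner selects the largest of many noisy gains, and the gradients seen by the sampler result from earlier selections. Ke et al. left the optimal selection of $a$ and $b$ as future work. In this paper, we analyze the whole training process and obtain two groups of results.

*The threshold of GOSS.* The difficult case is when about $an$ instances have gradients of size $\tau$ and all the others are well trained. A useful split may then have gain only $\gamma^2a^2\tau^2n$, because the variance gain also counts the well-trained instances in its denominator. The best of $d$ useless splits can gain $2\tau^2\ln d/b$ from sampling noise alone. We prove that the comparison of these two numbers decides the outcome, including the constant 2.

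*The best possible sampler.* The same analysis shows that MVS succeeds with $\tilde O(\sqrt n)$ instances. For stumps, we prove a matching lower bound that applies even to samplers that inspect the features and the entire history. The three samplers are thus strictly ordered, with sample sizes of order $n$, $n^{2/3}$ and $n^{1/2}$, up to logarithms.

Sec. 2 gives the setting and related work. Sec. 3 presents the convergence guarantee and Sec. 4 the lower bounds. Sec. 5 compares the samplers, and Sec. 6 concludes. The longer proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 GBDT on a Weighted Sample

We have instances $(x_i,y_i)$, $i=1,\dots,n$, with $y_i=\pm1$ and both labels present. There are at most $d$ candidate splits, that is, feature–threshold pairs. We view each as a $\pm1$-valued function $h$.

A model $F$ gives instance $i$ the *score* $F(x_i)$ and the *margin* $z_i=y_iF(x_i)$. An instance with $z_i\le0$ is a training error. With $\sigma(z)=1/(1+e^{-z})$, write

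$$\mathcal L=\frac1n\sum_i\ln(1+e^{-z_i}),\qquad u_i=\sigma(-z_i),\qquad g_i=y_iu_i,\qquad G=\frac1n\sum_iu_i .$$

Thus $g_i$ is the negative gradient of instance $i$.

Training starts from the constant that minimizes $\mathcal L$. In each iteration, a sampler produces weights $w_i\ge0$. A tree $f$ is fitted to $g$ by weighted least squares, and $F$ becomes $F+\eta f$. This is the scheme of Alg. 2 in [1].

Let $w(S)=\sum_{i\in S}w_i$. For a node $O$, let $\mu$ and $\bar h$ be the weighted means of $g$ and $h$ on $O$. The gain of the split $h$, with sides $S$ and $O\setminus S$, is

$$V=\Big(\sum_{i\in S}w_i(g_i-\mu)\Big)^2\Big(\frac1{w(S)}+\frac1{w(O\setminus S)}\Big)=\frac{\big(\sum_{i\in O}w_ih(x_i)(g_i-\mu)\big)^2}{w(O)(1-\bar h^2)}.\tag{1}$$

A split is *admissible* if both sides have weight at least $\omega\ge1$, the minimum leaf weight. The tree grows leaf-wise. It repeatedly takes an admissible split of largest positive gain, until it has $L\ge2$ leaves or no such split remains. Ties between splits are broken arbitrarily. Each leaf predicts its weighted mean of $g$. If the total weight is below $\omega$, we set $f=0$.

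### 2.2 Related Work

Ke et al. [1] bound the error of GOSS for one split. Ibragimov and Gusev [4] derive MVS by minimizing an approximate upper bound on the mean squared error of a split score, and find empirically that it needs fewer instances than GOSS. Ta and Vu [5] give nearly optimal bounds for computing splits in data streams.

Among convergence results, the closest is that of Zhou, Jin and Zhang [6], who give a linear rate for Newton boosting with gradient-proportional sampling. Other analyses isolate the tree structure from the leaf values [7], inject Gaussian noise [8], use linear base learners [9], sample the weak learners [10], or regularize Newton steps [11]. To our knowledge, none of them determines how many instances a greedy tree needs for training to converge.

We use two classical ideas. One is that a margin guarantees a weak learner with a large edge [12]. The other is that greedy trees favor features that offer many splits [13]. Boosting by resampling [12] can use a sample size independent of $n$, but it fits the labels by weighted classification error. Our lower bounds concern the variance gain (1).

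## 3 When Sampling Succeeds

### 3.1 Algorithm Description

A sampler chooses probabilities $p_i\in(0,1]$, which may depend on the past. Instance $i$ receives weight $1/p_i$ with probability $p_i$, and weight 0 otherwise. We call the sampler *independent* if these choices are independent given the past.

GOSS sets $p_i=1$ on the *top set*, which consists of the $an$ instances with the largest $u_i$, ties going to the smaller index. It draws $bn$ of the others uniformly without replacement and gives them weight $W=(1-a)/b$. We assume that $an$ and $bn$ are integers. SGB is the case $a=0$.

MVS is the independent sampler with $p_i$ proportional to $\sqrt{u_i^2+\lambda}$, capped at 1. We take $\lambda=G^2$ and

$$p_i=\min\Big\{1,\ \frac{m}{2n}\sqrt{1+u_i^2/G^2}\Big\}.\tag{2}$$

Its expected sample size is at most $m$, and its weights are at most $W=2n/m$.

### 3.2 Theoretical Analysis

**Definition 3.1** *Let $\gamma\ge1/n$ and $n_0\le n$. A dataset is $(\gamma,n_0)$-separable if some convex combination of the constants $\pm1$ and of functions $\pm h$ has margin at least $\gamma$ on every instance. Here $h$ ranges over candidate splits with at least $n_0$ instances on each side.*

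The role of $n_0$ is to make the useful splits admissible. The other candidate splits are unrestricted.

Let $\Lambda=(L-1)\ln(Ld)$. In a given iteration, let $\tau$ and $\xi$ be the maxima of $u_i$ and of $u_i/p_i$ over the instances with $p_i<1$, or zero if there are none.

**Theorem 3.2** *Let $\varepsilon\in(0,1)$ and $0<\eta\le\varepsilon/32$, and let $n,d$ be sufficiently large in terms of $\varepsilon$. Run GOSS or an independent sampler, with weights at most $W$, on a $(\gamma,n_0)$-separable dataset with $n_0\ge\max\{2\omega,32W\ln n\}$. Suppose that in every iteration*

$$\Big(\sqrt{2\xi\tau\Lambda}+3\xi\Lambda/\sqrt\omega\Big)^2\le(1-\varepsilon)\gamma^2G^2n.\tag{3}$$

*Then*

$$\mathbb E[\mathcal L_{t+1}\mid\text{past}]\le\mathcal L_t-\varepsilon\eta\gamma^2G_t^2/4.\tag{4}$$

*Consequently $\mathcal L_t\to0$ almost surely. For every $\delta>0$, the expected number of iterations with training error rate at least $\delta$ is at most $12/(\varepsilon\eta\gamma^2\delta^2)$.*

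The proof is in Supplement A. The theorem has the following consequences.

(1) For GOSS, every top instance has $u_i\ge\tau$. Hence $\tau\le G/a$ and $\xi=W\tau$, and condition (3) holds whenever

$$(1-\varepsilon)\,a^2b\gamma^2n\ \ge\ 2\Lambda\Big(1+3\sqrt{W\Lambda/\omega}\Big)^2.\tag{5}$$

(2) For MVS, we have $\tau,\xi\le2nG/m$. For every $\omega\ge1$, condition (3) holds with $\varepsilon=1/2$ whenever

$$m\ge12\Lambda\sqrt n/\gamma.\tag{6}$$

(3) Separability is used only to find one function $h$ allowed in Definition 3.1 with $\sum_ig_ih(x_i)\ge\gamma nG$. On noisy data, Ineq. (4) still holds in every iteration in which such an $h$ exists.

## 4 When Sampling Fails

Our hard datasets have two kinds of binary features. *Signal features* separate the data. *Masking features* cannot separate the data in any linear combination, but sampling noise makes one of them look better than every signal feature.

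Fix an arbitrarily small constant $\alpha\in(0,1/10]$, and let $n$ be sufficiently large. We say that training *stalls* if, with probability at least $1-\exp(-n^c)$, the training error is positive in each of the first $\exp(n^c)$ iterations. This must hold for every $\eta\in(0,1]$ and every rule for breaking ties between splits. The constant $c>0$ depends only on $\alpha$ and, where it appears, $\varepsilon$.

**Theorem 4.1** *Fix $\varepsilon\in(0,1)$. Let $L=2$, $\omega\le Wn^{\alpha/4}$, and*

$$a\le n^{-\alpha},\quad n^{\alpha-1}\le b\le n^{-\alpha},\quad n^\alpha\le d\le n^{1/\alpha},\quad \min\{n,d\}^{-1/3}\le\gamma\le\tfrac12 .$$

*If $a^2b\gamma^2n\le2(1-\varepsilon)(1-\gamma^2)\ln d$, then GOSS stalls on some $(\gamma,n/5)$-separable dataset with at most $d$ binary features. During the stall, the error rate is at least $a/2$.*

Larger trees do not remove the obstruction.

**Theorem 4.2** *Let $2\le L\le n^{\alpha/4}$, $\omega\le W$, $a\le n^{-\alpha}$, $n^{\alpha-1}\le b\le1-\alpha$ and $n^{-1/3}\le\gamma\le1/2$. If $a^2b\gamma^2n\le1/100$, then GOSS stalls on some $(\gamma,n/5)$-separable dataset with at most $n$ binary features. During the stall, the error rate is at least $a$.*

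Both proofs are in Supplement B. In Theorem 4.2, the masking features are the one-hot encoding of a single categorical variable.

The next theorem limits what any redesign of the sampling probabilities can achieve.

**Theorem 4.3** *Let $L=2$, $\omega=1$ and $\rho\ge1$. For every large $n$, there is a $(1/3,n/5)$-separable dataset with at most $n$ binary features and the following property. Take any independent sampler that always satisfies $p_i\ge\rho/n$ and $\sum_ip_i\le\sqrt n/50$. With probability at least $1-4Te^{-\sqrt\rho/150}$, the training error is positive in each of the first $T$ iterations.*

*Proof:* Let $k=\lceil\sqrt n/25\rceil$. Take a set $P$ of $k$ positives and a set $N$ of $k$ negatives. The remaining instances are negative and form two sets $E_0,E_1$ whose sizes differ by at most one.

The signal features are the indicators of $E_1$ and $E_1\cup P$. In $\pm1$ form we have $y=h_{E_1\cup P}-h_{E_1}-1$, so the margin is $1/3$. The masking features are the indicators of all pairs $\{i,j\}$ with $i\in P$ and $j\in N$.

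As long as no signal feature is used, all of $E_0\cup E_1$ shares one score, and $\sum_{P\cup N}z_i=0$. The second identity forces a training error. It suffices to show that no signal feature is selected when the following three events occur:

- Fewer than $k$ instances are sampled.
- $\sum_{P\cup N}\sqrt{w_i}\le\sqrt n/8$.
- $w(E_0),w(E_1)\ge n/4$.

The sum in the second event has terms at most $\sqrt{n/\rho}$. Its mean is $\sum_{P\cup N}\sqrt{p_i}\le\sqrt n/16$, by Cauchy–Schwarz. By Chernoff bounds, the three events fail with probabilities at most $e^{-\sqrt n/150}$, $e^{-\sqrt\rho/48}$ and $2e^{-\rho/20}$. These add up to at most $4e^{-\sqrt\rho/150}$.

Let $\Gamma=\max_{P\cup N}w_i(g_i-\mu)^2$ and $Z=\sum_{P\cup N}w_i|g_i-\mu|$. The second event gives $Z^2\le\Gamma n/64$. The terms $w_i(g_i-\mu)$ sum to zero and have a single sign on $E_0\cup E_1$. Hence their sum over $E_1$ is at most $Z$ in absolute value. By (1), each signal feature has gain at most $(2Z)^2\cdot8/n\le\Gamma/2$.

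If $\Gamma=0$, no signal feature has positive gain. Otherwise, pair the instance attaining $\Gamma$ with an unsampled instance of $P\cup N$ of the opposite label. This masking feature has gain at least $\Gamma$. $\square$

## 5 Comparison of the Samplers

### 5.1 Overall Comparison

Table 1 collects the bounds. The lower bounds assume $bn\ge n^\alpha$ in the first two rows and $\rho\ge n^\alpha$ in the third. The GOSS row uses the inequality

$$a^2b\le\tfrac4{27}(a+b)^3,\quad\text{with equality only if }a=2b.\tag{7}$$

Table 1: Instances per tree needed to reach zero training error in polynomial time on all $(1/3,n/5)$-separable datasets, for $d=n$ and fixed $L$.

| Sampler | Learner | Necessary | Sufficient |
|---|---|---|---|
| SGB | any $L$, $\omega\le W$ | $(1-\alpha)n$, by Thm. 4.2 | $n$ |
| GOSS | any $L$, $\omega=W$ | $\Omega(n^{2/3})$, by Thm. 4.2 | $O((n\ln n)^{2/3})$, by (5) |
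| Best independent sampler | $L=2$, $\omega=1$ | $\Omega(\sqrt n)$, by Thm. 4.3 | $O(\sqrt n\ln n)$, by (6) |

Bound (6) holds for every $L$ and for the leaf weights in the second row. So MVS needs polynomially fewer instances than GOSS with the same tree learner.

### 5.2 Analysis on $a$ and $b$

For stumps, the constants in the two directions agree.

**Corollary 5.1** *Let $L=2$, $\omega=W\ln^2n$, $n^\alpha\le d\le n^{1/\alpha}$ and $bn\ge n^\alpha$. Let $\gamma\to0$ with $\gamma\ge\min\{n,d\}^{-1/3}$, and put*

$$m^*=3\Big(\frac{n^2\ln d}{2\gamma^2}\Big)^{1/3}.$$

*For fixed $\varepsilon\in(0,1)$ and large $n$, the following hold on the class of $(\gamma,n/5)$-separable datasets.*

1. *If $(a+b)n\ge(1+\varepsilon)m^*$ and $a=2b$, GOSS with a small constant learning rate reaches zero training error on every dataset, in $O(n^2/\gamma^2)$ expected iterations.*
2. *If $(a+b)n\le(1-\varepsilon)m^*$, GOSS stalls on some dataset.*
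3. *If $(a+b)n=(1+o(1))m^*$ and $|a/b-2|\ge\varepsilon$, GOSS stalls on some dataset.*

*Proof:* We have $\frac4{27}(m^*/n)^3\gamma^2n=2\ln d$. The right side of (5) is $(2+o(1))\ln d$, so the first claim is Theorem 3.2 with $\delta=1/n$ and a smaller $\varepsilon$. In the other two cases, $a+b\le n^{-1/9+o(1)}\le n^{-\alpha}$. By (7), $a^2b\gamma^2n/(2\ln d)$ is bounded by a constant below 1, so Theorem 4.1 applies. $\square$

The main experiments of [1] use $a=b$. Under this criterion, that choice needs $2\cdot4^{1/3}/3\approx1.06$ times the optimal budget. Retuning GOSS therefore saves little, whereas changing the sampler saves a factor of about $n^{1/6}$.

## 6 Conclusion

We have located the sampling threshold of GOSS, derived the optimal ratio $a=2b$, and shown that MVS attains the best possible exponent for stumps. These are asymptotic worst-case results about training error, for the logistic loss with first-order leaf values. The exact constant is proved only for stumps with small margin. The exact dependence on $L$, an analogue of Theorem 4.3 for larger trees, and the thresholds for Hessian-weighted gains remain open.

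# Supplementary Materials

All probabilities concerning a single iteration are conditional on the past.

## A Theorem 3.2 and Its Proof

**Deviations of the leaves.** Let $I_i$ indicate that instance $i$ is sampled. For all real $c_i$, with sums over the instances with $p_i<1$,

$$\mathbb E\exp\Big(\sum c_iI_i\Big)\le\exp\Big(\sum p_i(e^{c_i}-1)\Big).\tag{8}$$

For independent samplers, this follows from $1+x\le e^x$. For GOSS, first use the fact that a convex function of a sum sampled without replacement has no larger mean than with replacement [14, Theorem 4].

For a set $\ell$, define

$$U_\ell=\sum_{i\in\ell,\,p_i<1}u_i,\qquad \hat U_\ell=\sum_{i\in\ell,\,p_i<1}w_iu_i,\qquad \Delta_\ell=\sum_{i\in\ell}(w_i-1)g_i .$$

By (8), the log-moment generating functions of $\pm\Delta_\ell$ are at most $\theta^2\xi U_\ell/(2-2\theta\xi/3)$ for $0<\theta<3/\xi$. That of $U_\ell-\hat U_\ell$ is at most $\theta^2\xi U_\ell/2$ for $\theta>0$. The Chernoff method [15, Ch. 2] therefore bounds the probability of each of the three events

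$$\pm\Delta_\ell>\sqrt{2\xi U_\ell x}+\xi x/3,\qquad U_\ell-\hat U_\ell>\sqrt{2\xi U_\ell x}$$

by $e^{-x}$. Let $X_\ell$ be the largest integer $x\ge1$ at which one of them occurs, or 0 if there is none. Put $Y_\ell=X_\ell+1$.

None of the events occurs at $x=Y_\ell$. In particular, $\sqrt{U_\ell}\le\sqrt{\hat U_\ell}+\sqrt{2\xi Y_\ell}$. Since $\hat U_\ell\le\tau w(\ell)$, we get

$$|\Delta_\ell|\le\sqrt{2\xi\tau w(\ell)Y_\ell}+3\xi Y_\ell,\qquad \sum_{i\in\ell}u_i\le2w(\ell)+4\xi Y_\ell.\tag{9}$$

**All trees at once.** The right side of (8) factorizes over disjoint sets, so the Chernoff bounds multiply over the leaves of a fixed tree. For nonnegative integers $x_\ell$, this gives

$$\Pr(X_\ell=x_\ell\text{ for all }\ell)\le3^Le^{-\sum x_\ell}.$$

There are at most $(Ld)^{L-1}=e^\Lambda$ trees with at most $L$ leaves. Let $Y$ be the maximum of $\sum_\ell Y_\ell$ over all of them. For $0<\theta<1$,

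$$\mathbb Ee^{\theta Y}\le e^\Lambda C_\theta^L,\qquad C_\theta=3e/(1-e^{\theta-1}).$$

Integrating the resulting tail bound gives $(\mathbb EY^2)^{1/2}\le(\Lambda+L\ln C_\theta+\sqrt2)/\theta$. This is at most $(1+\varepsilon/16)\Lambda$ if we take $\theta$ close to 1 and then $d$ large.

Put $K=\sqrt{2\xi\tau Y}+3\xi Y/\sqrt\omega$. By Minkowski's inequality and (3),

$$\mathbb EK^2\le(1+\varepsilon/16)^2(1-\varepsilon)\gamma^2G^2n\le(1-6\varepsilon/7)\gamma^2G^2n.\tag{10}$$

**The change in the loss.** Let $v_\ell\in[-1,1]$ be the leaf values of the fitted tree, and let $Q^2=\sum_\ell w(\ell)v_\ell^2$. Every leaf has $w(\ell)\ge\omega$, so (9) implies $\sum_\ell\Delta_\ell^2/w(\ell)\le K^2$. By Cauchy–Schwarz,

$$\sum_ig_if(x_i)=Q^2-\sum_\ell v_\ell\Delta_\ell\ge Q^2-QK\ge(Q^2-K^2)/2.$$

Since $v_\ell^2\le|v_\ell|\le Q/\sqrt\omega$, the second part of (9) gives

$$\sum_iu_if(x_i)^2\le2Q^2+4\xi YQ/\sqrt\omega\le3Q^2+K^2.$$

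Within distance $\eta$ of $z_i$, the second derivative of the logistic loss is at most $e^\eta u_i\le2u_i$. Taylor's theorem yields

$$n(\mathcal L_{t+1}-\mathcal L_t)\le-\frac\eta2\big[(1-6\eta)Q^2-(1+2\eta)K^2\big].\tag{11}$$

This also holds, with $Q=0$, when the total weight is below $\omega$.

**The useful split.** Average the margin condition with weights $u_i$. This gives a function $h$ allowed in Definition 3.1 such that $H=\sum_iw_ig_ih(x_i)$ has mean at least $\gamma nG$. Let $w_{\rm tot}$ be the total weight, which has mean $n$.

By (8), each side of $h$ has weight at least $\omega$, except with total probability $2e^{-n_0/(8W)}\le2n^{-4}$. (A constant has just one side.) Now $Q^2$ is the root's term $w_{\rm tot}\mu^2$ plus the gains of all splits, and the root split is optimal. So outside the exceptional event,

$$Q^2\ge H^2/w_{\rm tot}\ge2\gamma GH-\gamma^2G^2w_{\rm tot}.$$

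On the exceptional event, we use $Q^2\ge0$ and $|H|\le WnG$. As $W\le n$ and $\gamma\ge1/n$, we obtain $\mathbb EQ^2\ge(1-4/n^2)\gamma^2G^2n$.

Together with (10), this shows that the bracket in (11) has mean at least

$$(6\varepsilon/7-8\eta-4/n^2)\,\gamma^2G^2n\ge\varepsilon\gamma^2G^2n/2.$$

This proves (4). Since $\mathcal L_0\le\ln2$, summation gives $\sum_t\mathbb EG_t^2\le4\ln2/(\varepsilon\eta\gamma^2)$. Hence $G_t\to0$, and so $\mathcal L_t\to0$, almost surely. An error rate of $\delta$ forces $G_t\ge\delta/2$, which gives the last claim. $\square$

## B Proofs of the Lower Bounds for GOSS

### B.1 Common Ingredients

Put $R=\sqrt{Wn}$. Under the hypotheses of either theorem, $\max\{\sqrt n,Wn^{\alpha/2}\}\le R\le n^{1-\alpha/2}$. Both datasets contain a set $E$ of $n-o(n)$ negatives. All $o(\cdot)$ terms below are uniform over the iterations.

**Signal features.** Let $J=\lceil\ln n/\gamma\rceil$, $J'=\lceil(1+\gamma)J/2\rceil$ and $\gamma'=2J'/J-1$. Then $\gamma\le\gamma'\le(1+o(1))\gamma$ and $J=o(R)$. For $j=1,\dots,J$, set

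$$h_j(x_i)=\begin{cases}y_i&\text{if }(i+j)\bmod J<J',\\-y_i&\text{otherwise.}\end{cases}$$

The average of the $h_j$ has margin $\gamma'$ on every instance.

We number the instances so that each single-label group $S$ defined below is consecutive. Then $\sum_{i\in S}y_ih_j(x_i)=\gamma'|S|+O(J)$. Applied to $E$, this shows that both sides of $h_j$ contain at least $n/5$ instances. So the datasets are $(\gamma,n/5)$-separable.

**Typical samples.** Call an event *typical* if it fails with probability $\exp(-n^{\Omega(1)})$. By (8), for each fixed set $S$ it is typical that

$$|w(S)-|S||\le\sqrt{2W|S|}\,n^{\alpha/16}+Wn^{\alpha/8}.\tag{12}$$

This error is:

- $o(R)$ if $|S|=O(n^{1-\alpha/2})$;
- $o(|S|)$ if $|S|=\Omega(Wn^{\alpha/4})$;
- $O(Rn^{\alpha/16})=o(n)$ in all cases.

We assume (12) for every group, for its intersections with the sides of each $h_j$, and for the union of the cells or pairs defined below. These are polynomially many sets.

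To show that an event is typical, we may sample the instances outside the top set independently with probability $1/W$. Indeed, the sample size then equals its mode $bn$ with probability at least $1/(n+1)$, and conditioning on this event gives GOSS.

Each proof shows that a typical sample preserves an invariant that forces errors. A union bound over $\exp(n^c)$ iterations, for small $c$, then completes it.

### B.2 Theorem 4.1 and Its Proof

**The dataset.** Set

$$\delta=\varepsilon/10,\quad r=\lceil Wn^{\alpha/4}\rceil,\quad r'=\lceil(1-\delta)r\rceil,\quad s=\lceil8/\alpha^2\rceil,\quad M=\lfloor d^{1/s}\rfloor .$$

Then $M=n^{\Omega(1)}$, $M\le n^{\alpha/8}$ and $s\ln M=(1-o(1))\ln d$. The instances are as follows.

- A set $D$ has $k=2\lceil\max\{an,R\}/2\rceil$ instances and consists of two equal groups, one of each label.
- Each of $M$ *cells* has four groups $A^+,A^-,B^+,B^-$. The superscript is the label, $|A^\pm|=r$ and $|B^\pm|=r'$. All cells together contain $o(R)$ instances.
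- The remaining instances form the group $E$.

The *basic* masking features are the indicators of $D$ and, in each cell, of $A^+\cup B^-$, $A^-\cup B^+$ and $A^+\cup A^-$. The other masking features are the indicators of all unions of $s$ sets $A^+\cup A^-$. In total there are $1+3M+\binom Ms+J\le d$ features.

**The invariant.** Suppose that only masking features have been used so far. Then $E$ has a common score $F_E$. The set $D$ also has a common score, so the error rate is at least $k/(2n)\ge a/2$. In each cell, each group has a common margin, and

$$z_{A^+}+z_{B^-}+z_{A^-}+z_{B^+}=0.\tag{13}$$

This is because each side of a masking feature contains equally many positive and negative groups of the cell.

We also maintain $\sigma(F_E)\le11k/n$, which holds initially. The leaf containing $E$ has weighted gradient sum at most $2k-\sigma(F_E)n/2$. Thus $F_E$ decreases when $\sigma(F_E)>4k/n$. Otherwise $\sigma(F_E)$ grows by a factor of at most $e$. It follows that $\mu=O(k/n)=O(n^{-\alpha/2})$ at the root.

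It remains to show that some masking feature beats every signal feature.

**Gain of the signal features.** Let $\bar g_D\in[-\frac12,\frac12]$ be the unweighted mean of $g$ on $D$, so that $g_i=\bar g_D+y_i/2$ there. Consider $\sum_iw_ih_j(x_i)(g_i-\mu)$. The set $D$ contributes $\gamma'k/2+o(R)$, and the cells contribute $o(R)$.

Let $g_E$ be the common gradient on $E$. Since the terms $w_i(g_i-\mu)$ sum to zero,

$$(g_E-\mu)\,w(E)=-k(\bar g_D-\mu)+o(R).$$

Also $\sum_Ew_ih_j(x_i)=-\gamma'w(E)+O(Rn^{\alpha/16})$ and $g_E-\mu=O(n^{-\alpha/2})$. So $E$ contributes $\gamma'k(\bar g_D-\mu)+o(R)$.

Finally, $\bar h_j=-\gamma'+o(1)$. The hypothesis of the theorem gives

$$\gamma^2k^2/n\le(2+o(1))(1-\varepsilon)(1-\gamma^2)W\ln d.$$

(If $R>an$, the left side is only $O(W)$.) By (1), every signal feature has gain at most

$$(1-\varepsilon+o(1))\,(1+2|\bar g_D|)^2\,\frac{W\ln d}2.\tag{14}$$

Put $\zeta=\delta/100$. We distinguish two cases, both determined before the sample is drawn.

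**Case 1: on some basic set, the unweighted mean of $g$ has absolute value at least $\zeta$.** This set consists of two groups with constant gradients. By (12), its weighted mean differs from the unweighted one by $o(1)$, and its weight is at least $r\ge\omega$. So its split is admissible, with gain at least $\zeta^2r/2$. This exceeds (14).

**Case 2: all these means are below $\zeta$ in absolute value.** Every instance of $D$ then has $u_i\ge\frac12-\zeta$. With $\theta=r'/r$, each cell satisfies

$$|u_{A^+}-\theta u_{B^-}|\le2\zeta,\qquad|u_{A^-}-\theta u_{B^+}|\le2\zeta,\qquad|u_{A^+}-u_{A^-}|\le2\zeta .$$

The sign of $\sigma(-z)+\sigma(-z')-1$ is the sign of $-(z+z')$. So by (13), one of $u_{A^+}+u_{B^-}$ and $u_{A^-}+u_{B^+}$ is at least 1 and the other is at most 1. Hence both $u_{A^\pm}$ are within $4\zeta$ of $\theta/(1+\theta)$, which gives

$$\tfrac12-\tfrac\delta2\le u_{A^\pm}\le\tfrac12-\tfrac\delta{10}.$$

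These values are smaller than those of the $k\ge an$ instances of $D$. Therefore no group $A^\pm$ meets the top set.

Write $w(A^\pm)=r+e_\pm$. For each cell,

$$\sum_{A^+\cup A^-}w_i(g_i-\mu)=r(u_{A^+}-u_{A^-}-2\mu)+e_+(u_{A^+}-\mu)-e_-(u_{A^-}+\mu).\tag{15}$$

Let $\kappa=\sqrt{(1-\delta)rW\ln M}$. Call a cell *high* if $e_+\ge\kappa$ and $e_-\le-\kappa$. Call it *low* if $e_+\le-\kappa$ and $e_-\ge\kappa$.

We use the de Moivre–Laplace estimate [16, Ch. 1]. If a binomial variable has variance $v\to\infty$, and $x\to\infty$ with $x=o(v^{1/6})$, then each of its tails beyond $x$ standard deviations has probability $e^{-(1+o(1))x^2/2}$. Under independent sampling, a cell is therefore high with probability $M^{-1+\delta+o(1)}$, and likewise low. Different cells are independent.

Before sampling, sort the cells by $u_{A^+}-u_{A^-}$. By a Chernoff bound, it is typical that the upper half contains $s$ high cells and the lower half contains $s$ low cells. Whatever $\mu$ is, the first term of (15) is nonnegative throughout the upper half or nonpositive throughout the lower half. Take the $s$ high cells or the $s$ low cells accordingly.

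The union of their sets $A^+\cup A^-$ has weight $(2+o(1))rs$, so its split is admissible. Its centered sum has absolute value at least $s\kappa(1-\delta-o(1))$. Its gain is therefore at least

$$\big((1-\delta)^3-o(1)\big)\frac{W\ln d}2 .$$

This exceeds (14), since $(1-\delta)^3>(1-\varepsilon)(1+2\zeta)^2$. In both cases a masking feature is selected, and the invariant is preserved. $\square$

### B.3 Theorem 4.2 and Its Proof

**The dataset.** The first $k=\max\{an,\lceil R/10\rceil\}$ instances are positive and form the group $D$. Next come $M=\lfloor R/1000\rfloor$ *pairs*, each with one instance of each label. The rest form $E$. The masking features are the indicators of the pairs, so there are $M+J\le n$ features.

Call the node containing $D\cup E$ the *main node*. We show by induction that no signal feature ever splits it. Then $D\cup E$ keeps a common score $F_E$.

**The main node.** The pairs have total weight at most $2M+o(R)\le0.021k$. While $\sigma(F_E)\le2k/n$, the weighted gradient sum of the main node is therefore within $0.03k$ of $k-n\sigma(F_E)$. Thus $\mu=o(1)$, and $F_E$ moves by $o(1)$ per iteration. It moves down when $n\sigma(F_E)\ge1.05k$ and up when $n\sigma(F_E)\le0.95k$.

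Initially $n\sigma(F_E)=k+M$, so $n\sigma(F_E)/k$ remains in $[0.94,1.06]$. Consequently $F_E$ remains in an interval $[F_-,F_+]$ of length at most $0.15$, with $F_+\to-\infty$. In particular, all of $D$ is misclassified.

In the main node, $0\le\mu+\sigma(F_E)\le1.03k/n$. Adding the contributions of $D$, $E$ and the pairs gives

$$\Big|\sum_iw_ih_j(x_i)(g_i-\mu)\Big|\le2.03\gamma'k+2M+o(R)\le0.21R,$$

because $\gamma k\le(0.1+o(1))R$. As $\bar h_j^2\le\frac14+o(1)$, each signal feature has gain at most $0.06W$ in the main node.

**The pairs.** A pair is *intact* if it has never been split off with both members of positive weight. A node with only one instance of positive weight cannot be split, so an intact pair has a common score $\phi$. Call an intact pair *mature* if $\phi\ge-1$ has held at some time. We add three claims to the induction.

1. Every intact pair has $F_E\le\phi\le0.66$.
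2. A mature pair stays intact and has $\phi\ge-1.15$.
3. Either (i) all pairs are intact and at least $M/2$ are not mature, or (ii) at least $M/2$ are mature.

These hold initially. By claim 1, the $k\ge an$ instances of $D$ precede the members of all intact pairs in the ordering used by GOSS. So no intact pair meets the top set.

Take the $M/2$ or more pairs given by claim 3, and designate in each a member with the larger $u_i$. The probability that only this member is sampled is $\Omega(1/W)$. Since $M/W=\Omega(n^{\alpha/2})$ and $L\le n^{\alpha/4}$, typically this happens for at least $L$ pairs.

Hence, throughout the growth of the tree, the main node has an admissible masking split of gain at least $(\frac14-o(1))W$. This beats every signal feature. In case (i), the bound improves to $(\sigma(1)^2-o(1))W>0.53W$.

An intact pair with both members sampled has gain $\big(2(\frac12-\sigma(\phi))^2+o(1)\big)W$. This is always below $0.51W$, and it is below $0.14W$ for a mature pair. So mature pairs stay intact, and in case (i) all pairs do. This preserves claim 3.

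It remains to check the bounds on $\phi$. If a pair is not split off, $\phi-F_E$ is unchanged. If it is split off and stays intact, its gain is at least $(\frac14-o(1))W$, so its sampled member has $u_i\ge\frac12-o(1)$. There are two possibilities.

- The member is positive. Then $\phi\le o(1)$, the difference $\phi-F_E$ increases, and the new score is $\phi+\eta\sigma(-\phi)\le0.51$.
- The member is negative. Then $\phi\ge-o(1)$, the difference decreases, and the new score is $\phi-\eta\sigma(\phi)\ge-0.51$.

Thus $0\le\phi-F_E\le0.51-F_-$ at all times, and $\phi-F_E\ge-1-F_+$ from maturity onward. These inequalities give claims 1 and 2 and complete the induction. $\square$
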